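\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\twr}{\operatorname{twr}}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\LR}{\mathsf{LR}}

\title{Vertex happiness with coarse pre-colorings,\\ and differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum unhappy vertices (MUHV) problem asks to extend a partial $k$-coloring of a graph so as to minimize the weight of the vertices having a differently colored neighbor. It can be approximated within $2-\frac2k$. We ask what happens when the pre-colors are known only coarsely, so that each vertex comes with a list from a structured family $\cL$. We first give a single polynomial-time algorithm whose ratio, for every $\cL$, is within a constant factor of the integrality gap of the natural LP relaxation. This is optimal up to that constant, assuming the Unique Games Conjecture. We then prove that the gap equals, up to a logarithmic factor, the number of samples that a differentially private algorithm needs in order to name a color in the smallest list containing its input. When the lists are ranges of ordered colors, the gap is at least $(1-o(1))\log^*k$ and at most $O(\log^*k\,(\log\log^*k)^2)$, and the same holds for the worst taxonomy on $k$ colors. When a color is a vector of binary attributes, some of which are known, the gap is between $\Omega(\sqrt{\log k})$ and $O(\sqrt{\log k}\,\log\log k)$.
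\end{abstract}

\section{Introduction}

In the vertex-coloring problems of Zhang and Li~\cite{ZL15}, the input is a graph $G=(V,E)$ with non-negative vertex weights $w(v)$, a set $C$ of $k\ge 2$ colors, and a pre-coloring of some of the vertices. A vertex $v$ is \emph{happy} under a coloring if its closed neighborhood $N[v]$ is monochromatic. Xu, Zhang, Goebel and Lin~\cite{XZGL16} introduced the \emph{minimum unhappy vertices} (MUHV) problem, which is to extend the pre-coloring so that the unhappy vertices have the least total weight. They formulated an LP relaxation, showed that its integrality gap is $2-\frac2k$, and showed that this ratio is optimal under the Unique Games Conjecture.

In this model the color of a vertex is either known exactly or not known at all. The motivating networks suggest something in between: a paper in a citation network may have a known area and an unknown sub-area. We ask how the approximability of MUHV depends on the kind of partial knowledge that is allowed.

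A \emph{list system} is a family $\cL$ of non-empty subsets of $C$ that contains $C$ and is closed under non-empty intersections. In the problem MUHV($\cL$), every vertex $v$ has a list $L(v)\in\cL$ from which its color must be chosen. The original problem is the case where $\cL$ consists of $C$ and the singletons. Three further cases are natural.
\begin{itemize}
\item \emph{Taxonomies.} The colors are the leaves of a rooted tree, and a list is the set of leaves below a node.
\item \emph{Ranges.} The colors are $1,\ldots,k$, and a list is an interval. Ordering the leaves shows that the lists of a taxonomy are ranges.
\item \emph{Attributes.} The colors are the vectors in $\{0,1\}^d$, and a list fixes some of the coordinates.
\end{itemize}
For a non-empty set or sequence $S$ of colors, the \emph{hull} $\hull S$ is the smallest list containing all of them. It turns out that MUHV($\cL$) is governed by a question that involves no graph: how long must $S$ be for a differentially private algorithm to find a color in $\hull S$?

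\subsection{Related research}

If one pays for bichromatic edges instead of unhappy vertices, then lists matter little, because Kleinberg and Tardos~\cite{KT02} give a $2$-approximation for arbitrary lists. Paying for vertices amounts to paying for non-monochromatic hyperedges~\cite{XZGL16}. Hypergraph labeling was studied by Chekuri and Ene~\cite{CE11} and by Ene and Vondr\'ak~\cite{EV14}. For arbitrary lists, Mirzakhani and Vondr\'ak~\cite{MV15} showed that the approximation threshold is $k-1$, assuming the Unique Games Conjecture. Theirs is the closest earlier work. For the three structured cases above, minimum cuts give the ratio $\lceil\log_2k\rceil$, using one cut per attribute or one round of cuts per level of a binary search. We know of no better earlier ratio, and of no earlier super-constant lower bound.

Ene, Vondr\'ak and Wu~\cite{EVW13} showed how to turn integrality gaps of such labeling problems into Unique Games hardness. A proof of the conjecture has recently been announced~\cite{OAI26}; we keep it as an explicit hypothesis.

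For ranges, privately finding a color in the hull is the \emph{interior point problem} of Bun, Nissim, Stemmer and Vadhan~\cite{BNSV15}. It needs $\Omega(\log^*k)$ samples~\cite{BNSV15,ALMM19}, where $\log^*$ is the iterated binary logarithm. Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{CLNSS23}, building on Kaplan \emph{et al.}~\cite{KLMNS20}, nearly matched this bound. For attributes, the corresponding lower bounds come from fingerprinting codes~\cite{BUV14}. Privacy has also been related to replicability through correlated sampling~\cite{BGH23}, and to clique numbers of contradiction graphs~\cite{AMSY23}. We have not found it related to the integrality gap of a labeling problem.

\subsection{Our contributions}

Let $\gamma(\cL)$ be the integrality gap of the relaxation of~\cite{XZGL16} on MUHV($\cL$), and let $\sigma(\cL)$ be the sample complexity of privately finding a color in the hull. Both are defined in Section~\ref{sec:prelim}.

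We first give a randomized $216\gamma(\cL)$-approximation algorithm. It runs in expected polynomial time even when $k$ is part of the input, and it does not need to know $\cL$. No ratio below $\gamma(\cL)$ is possible under the Unique Games Conjecture. Our main result is that, for every list system,
\[
\gamma(\cL)/60\;\le\;\sigma(\cL)\;\le\;O\bigl(\gamma(\cL)\log (2\gamma(\cL))\bigr).
\]
The private algorithm enters only in the analysis of our rounding, so it need not be efficient.

We then determine the gap in the three cases, up to lower-order factors.
\begin{center}
\begin{tabular}{lll}
lists & lower bound & upper bound\\ \hline
ranges; worst taxonomy & $\log^*k-\log^*\log^*k-O(1)$ & $O(\log^*k\,(\log\log^*k)^2)$\\
attributes, $k=2^d$ & $\sqrt d/(2\pi)$ & $O(\sqrt d\log d)$
\end{tabular}
\end{center}
The upper bounds combine our main result with known private algorithms. We prove the lower bounds directly, which avoids losing the logarithmic factor. As a by-product, the $2$-approximation of Chekuri and Madan~\cite{CM17} for multicut with $2K_2$-free demand graphs has no constant-factor analogue for node weights, assuming the Unique Games Conjecture.

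\subsection{Organization}

Section~\ref{sec:prelim} sets up the relaxation and presents the algorithm. Section~\ref{sec:general} proves the results that hold for every list system. Section~\ref{sec:ranges} treats ranges and taxonomies, and Section~\ref{sec:attr} treats attributes. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

For a non-negative vector $p=(p^i)_{i\in C}$ we write $|p|=\sum_ip^i$. Inequalities, maxima and minima of vectors are taken coordinatewise, and $t_+=\max\{t,0\}$. The total variation distance between two distributions on $C$ is the metric
\[
\rho(y,y')=1-|\min(y,y')|=|\max(y,y')|-1=|(y-y')_+|.
\]

After its auxiliary variables are eliminated and the lists are added, the relaxation of~\cite{XZGL16} reads
\begin{equation}
\begin{array}{lll}
\text{minimize} & \sum_{v\in V}w(v)\,x_v\\[2pt]
\text{subject to} & x_v=1-\bigl|\min_{u\in N[v]}y_u\bigr|, & \forall v\in V,\\[2pt]
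& y_v\ge 0,\quad |y_v|=1,\quad \supp y_v\subseteq L(v), & \forall v\in V.
\end{array}\tag{LP-MUHV}\label{lp}
\end{equation}
Given a fractional solution, the \emph{distance} between two vertices always means $\rho(y_u,y_{u'})$. Note that
\begin{equation}\label{eq:diam}
\rho(y_u,y_{u'})\le x_v\qquad\text{for all }u,u'\in N[v].
\end{equation}
The \emph{integrality gap} $\gamma=\gamma(\cL)$ is the least number $\gamma\ge1$ such that $\OPT\le\gamma\cdot\LP$ on every instance of MUHV($\cL$). It is finite. Indeed, pick $\theta\in(0,\frac1k]$ uniformly and give each $u$ the first color $i$ with $y_u^i\ge\theta$; by~\eqref{eq:diam}, $v$ is then unhappy with probability at most $k^2x_v$.

A \emph{dataset} is a sequence $S\in C^n$, and $\hat S$ is its empirical distribution. If $S$ and $S'$ differ in $h$ entries, then $\rho(\hat S,\hat S')\le h/n$. A randomized map $M:C^n\to C$ is \emph{$(\varepsilon,\delta)$-private}~\cite{DMNS06,DR14} if
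\[
\Pr[M(S)\in F]\le e^{\varepsilon}\Pr[M(S')\in F]+\delta
\]
for all $F\subseteq C$ and all $S,S'$ that differ in one entry. We call $M$ a \emph{selector} if $\Pr[M(S)\in\hull S]\ge\frac9{10}$ for every $S$. Let $\sigma=\sigma(\cL)$ be the least $n$ for which a $(1,\frac1{10n})$-private selector on $C^n$ exists.

\medskip
We will use a small gap only through the next lemma. Let $Y$ be a finite set of distributions on $C$. A partial map $\varphi:Y\to C$ is an \emph{$\eta$-separated partial coloring} if
\begin{itemize}
\item $\varphi(y)\in\hull{\supp y}$ whenever $y$ is colored, and
\item $\varphi(y)=\varphi(y')$ whenever both are colored and $\rho(y,y')\le\eta$.
\end{itemize}

\begin{lemma}\label{lem:sep}
For every finite $Y$ and $\eta\in(0,1)$, there is a random $\eta$-separated partial coloring of $Y$ that colors each $y\in Y$ with probability at least $1-\gamma\eta$.
\end{lemma}

\begin{proof}
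Take any weights $a_y\ge0$ summing to $1$. For each $y\in Y$, create a vertex $v_y$ with weight $a_y$, list $\hull{\supp y}$ and fractional color $y$. For each pair $y\ne y'$ with $\rho(y,y')\le\eta$, create a vertex of weight $0$ and list $C$, adjacent to $v_y$ and $v_{y'}$. As its fractional color, take any distribution that is at least $(1-\eta)\max(y,y')$. One exists because this vector has mass at most $(1-\eta)(1+\eta)\le1$.

Every fractional color in $N[v_y]$ is at least $(1-\eta)y$, so $\LP\le\eta$. Hence some coloring has unhappy weight at most $\gamma\eta$. Let $\varphi(y)$ be the color of $v_y$ if $v_y$ is happy. Happy vertices with a common neighbor have the same color, so $\varphi$ is $\eta$-separated, and it colors weight at least $1-\gamma\eta$. Since the weights were arbitrary, the minimax theorem gives the lemma.
\end{proof}

Our algorithm solves a second linear program, built from a solution of~\eqref{lp} and a radius $\eta\in(0,1]$. Let $U(v)=\{u\in V\mid\rho(y_u,y_v)<\eta\}$; in particular $v\in U(v)$. The program asks for non-negative vectors $p_v,q_v$ such that
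\begin{equation}
\supp p_v\subseteq L(v),\quad |p_v|\le1,\quad |q_v|\ge\tfrac12,\quad q_v\le p_u\qquad\forall v\in V,\ \forall u\in U(v).\tag{P$_\eta$}\label{overlap}
\end{equation}
Call $\eta$ a \emph{candidate} if it is $1$ or a positive distance between two vertices. The least candidate is feasible, with $p_v=q_v=y_v$. Raising any $\eta\in(0,1]$ to the least candidate that is at least $\eta$ does not change the sets $U(v)$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm $\LR$} (leader rounding)
\begin{enumerate}
\item Solve~\eqref{lp}. Solve~\eqref{overlap} for the largest feasible candidate $\eta$.
\item Repeat the following round, independently, until all vertices are colored.
\begin{enumerate}
\item Draw a sequence of uniform pairs $(i,t)\in C\times[0,1]$. Each $v\in V$, colored or not, takes the first pair with $t<p_v^i$. If this pair also has $t<q_v^i$, then $v$ is a \emph{leader} of this round, \emph{holding} the color $i$.
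\item Pick $\theta\in[0,\eta/3)$ uniformly. Give every uncolored vertex within distance $\theta$ of a leader the color held by that leader.
\end{enumerate}
\end{enumerate}}}
\end{center}
Step 2(a) uses the correlated sampling of~\cite{KT02}. Repeating Step 2(b) follows the conversion of padded partitions into separating ones by Lee and Naor~\cite{LN03}.

\begin{lemma}\label{lem:round}
Algorithm $\LR$ returns a coloring that respects the lists, in expected polynomial time. If $(\mathrm{P}_{\eta_0})$ is feasible for some $\eta_0\in(0,1]$, then each vertex $v$ is unhappy with probability at most $6x_v/\eta_0$.
\end{lemma}

\begin{proof}
The chosen radius satisfies $\eta\ge\eta_0$. A vertex $v$ is a leader with probability $|q_v|/|p_v|\ge\frac12$, and each drawn pair is acceptable to $v$ with probability $|p_v|/k\ge\frac1{2k}$. This gives the running time.

Let $v,v'$ be leaders at distance less than $\eta$. Since $q_v\le p_{v'}$, the pair taken by $v$ is acceptable to $v'$, and the converse holds by symmetry. Each took its first acceptable pair, so they took the same pair and hold the same color. In particular, Step 2(b) is well defined. If a leader $v$ holds $i$ and $u\in U(v)$, then $p_u^i\ge q_v^i>0$, so $i\in L(u)$.

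Now fix $v$. We may assume $x_v\le\eta/3$, since otherwise the bound exceeds $1$. In a given round, let $\ell(u)$ be the distance from $u$ to the nearest leader. Say that the round \emph{touches} $N[v]$ if $\min_{u\in N[v]}\ell(u)\le\theta$, and \emph{splits} it if moreover $\theta<\max_{u\in N[v]}\ell(u)$. A round touches $N[v]$ with probability at least $\frac12$, as $v$ may be a leader. By~\eqref{eq:diam}, it splits $N[v]$ with probability at most $3x_v/\eta$. The rounds are independent and identically distributed, so the first touching round splits $N[v]$ with probability at most $6x_v/\eta$.

If it does not, then all of $N[v]$ is colored in that round, by leaders at mutual distances at most $2\theta+x_v<\eta$. These leaders hold the same color, so $v$ is happy.
\end{proof}

\section{The MUHV problem over an arbitrary list system}\label{sec:general}

It remains to find a large radius for which~\eqref{overlap} is feasible. We obtain $p_v$ by running a stable procedure on independent samples from $y_v$. The difficulty is that $q_v$ must lie below $p_u$ for \emph{all} nearby $u$ at once, however many there are. The next lemma achieves this with an error term that does not depend on $u$.

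\begin{lemma}\label{lem:sample}
Let $A$ be a randomized partial map from $C^n$ to $C$ such that, for every $S$, the value $A(S)$ is defined with probability at least $1-\beta$, and lies in $\hull S$ when defined. Suppose that for every distribution $y$ there is a vector $r\ge0$ with $|r|\le K$ such that, for $X=(X_1,\ldots,X_n)$ drawn independently from $y$,
\begin{equation}\label{eq:stable}
\sum_{i\in C}\bigl(\Pr[A(X)=i\mid X_j=a]-r^i\bigr)_+\le\delta\qquad\text{for all $j$ and all }a\in\supp y.
\end{equation}
If $\beta+n\delta+nK\eta\le\frac12$, then~\eqref{overlap} is feasible for every fractional solution.
\end{lemma}

\begin{proof}
Let $p_v^i=\Pr[A(X)=i]$ with $X$ drawn from $y_v$, and let $q_v=\min_{u\in U(v)}p_u$. All the entries of $X$ lie in $L(v)$, hence so does $\hull X$. Thus $\supp p_v\subseteq L(v)$, and only $|q_v|\ge\frac12$ needs proof.

Fix $v$, put $y=y_v$, and write $p_{j,a}^i=\Pr[A(X)=i\mid X_j=a]$. For $u\in U(v)$ put $b=(y-y_u)_+$. Then $0\le b\le y$, $|b|<\eta$ and $y_u\ge y-b$. With $S$ ranging over $(\supp y)^n$ and $a$ over $\supp y$,
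\begin{align*}
p_u^i&\ge\sum_S\Pr[A(S)=i]\prod_{j}\bigl(y^{S_j}-b^{S_j}\bigr)\\
&\ge\sum_S\Pr[A(S)=i]\Bigl(\prod_jy^{S_j}\Bigr)\Bigl(1-\sum_j\frac{b^{S_j}}{y^{S_j}}\Bigr)
\;=\;p_v^i-\sum_j\sum_ab^a\,p_{j,a}^i\\
&\ge p_v^i-n\eta\,r^i-\sum_j\sum_ay^a\bigl(p_{j,a}^i-r^i\bigr)_+ .
\end{align*}
The last step uses $b^ap_{j,a}^i\le b^ar^i+y^a(p_{j,a}^i-r^i)_+$. The final expression does not depend on $u$, so it is also a lower bound on $q_v^i$. Summing over $i$ and using~\eqref{eq:stable} gives $|q_v|\ge1-\beta-nK\eta-n\delta\ge\frac12$.
\end{proof}

\begin{theorem}\label{thm:alg}
For every list system $\cL$, Algorithm $\LR$ is a $216\gamma(\cL)$-approximation for MUHV($\cL$).
\end{theorem}

\begin{proof}
Let $n=\lceil8\gamma\rceil\le9\gamma$. Apply Lemma~\ref{lem:sep} to the empirical distributions of all datasets in $C^n$, with separation $2/n$, and put $A(S)=\varphi(\hat S)$. This is defined with probability at least $\frac34$.

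Given $y$, let $r^i$ be the probability, over $X$ and $\varphi$, that $\varphi(\hat S)=i$ for some $S$ differing from $X$ in at most one entry. Any two such datasets have empirical distributions within distance $2/n$. So these events are disjoint for different $i$, and $|r|\le1$. Conditioning on $X_j=a$ is the same as overwriting the $j$-th entry by $a$, so~\eqref{eq:stable} holds with $\delta=0$. Lemma~\ref{lem:sample} therefore applies with $\beta=\frac14$, $K=1$ and $\eta=\frac1{4n}$. By Lemma~\ref{lem:round}, the expected cost is at most $24n\cdot\LP\le216\gamma\cdot\LP$.
\end{proof}

\begin{theorem}\label{thm:main}
For every list system $\cL$ the following hold.
\begin{enumerate}
\item[(i)] Algorithm $\LR$ has expected cost at most $60\sigma\cdot\LP$. In particular $\gamma\le60\sigma$.
\item[(ii)] For every $\delta\in(0,1)$ and $n\ge40\gamma(4+\ln\frac1\delta)$, there is a $(1,\delta)$-private selector on $C^n$. In particular $\sigma=O(\gamma\log(2\gamma))$.
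\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $n=\sigma$, and let $M$ be a $(1,\frac1{10n})$-private selector. Put $A(S)=M(S)$ if $M(S)\in\hull S$, and leave $A(S)$ undefined otherwise. Given $y$, let $r^i=e\Pr[M(X)=i]$. Overwriting $X_j$ by $a$ changes at most one entry, so privacy gives
\[
\Pr[M(X)\in F\mid X_j=a]\le\sum_{i\in F}r^i+\frac1{10n}\qquad\text{for all }F\subseteq C.
\]
Taking $F$ to be the set of colors that contribute a positive term to~\eqref{eq:stable}, we obtain~\eqref{eq:stable} with $\delta=\frac1{10n}$. Lemma~\ref{lem:sample} applies with $\beta=\frac1{10}$, $K=e$ and $\eta=\frac1{10n}$, and Lemma~\ref{lem:round} gives the bound.

(ii) We use a noisy distance test in the manner of Dwork and Lei~\cite{DL09}. Put $m=3+\lceil\ln\frac1\delta\rceil$, so that $n\ge40\gamma m$. Draw $\varphi$ from Lemma~\ref{lem:sep}, for the empirical distributions of all datasets in $C^n$ and separation $2m/n$. Call $S$ colored if $\hat S$ is. Let $h(S)$ be the Hamming distance from $S$ to a nearest colored dataset, and let $\chi(S)$ be the color of that dataset, with ties broken in a fixed way. Let $Z$ have density $\frac12e^{-|z|}$. The map $M$ outputs $\chi(S)$ if $h(S)+Z\le3$, and a fixed default color otherwise. If nothing is colored, it always outputs the default.

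A given $S$ is colored with probability at least $1-2\gamma m/n\ge0.95$, and $\Pr[Z\le3]>0.97$. When both events occur, $M(S)=\varphi(\hat S)\in\hull S$. Hence $M$ is a selector.

Privacy is preserved under mixtures, so we may fix $\varphi$. Let $S,S'$ differ in one entry; then $|h(S)-h(S')|\le1$.
\begin{itemize}
\item If $\chi(S)=\chi(S')$, the two outputs are the same function of $h(S)+Z$ and of $h(S')+Z$. The densities of these variables are within a factor $e$ of each other.
\item If $\chi(S)\ne\chi(S')$, separation gives $h(S)+1+h(S')>2m$, so both distances are at least $m$. Each output is then the default except with probability at most $\frac12e^{3-m}\le\delta$.
\end{itemize}
In both cases the privacy inequality holds. Finally, for $\delta=\frac1{10n}$ the condition on $n$ is met by some $n=O(\gamma\log(2\gamma))$.
\end{proof}

For hardness we use a theorem of Ene, Vondr\'ak and Wu~\cite{EVW13}, in the form stated in~\cite[Theorem 3.4]{CM17}. Let $\Psi$ be a finite set of cost functions on a finite label set, with values in $[0,1]\cup\{\infty\}$. Suppose that $\Psi$ contains $\mathrm{NAE}_2$, where $\mathrm{NAE}_t$ costs $0$ if its $t$ arguments are all equal and $1$ otherwise. The \emph{Basic LP} for a weighted minimization instance over $\Psi$ chooses a distribution for each variable and, for each constraint, a joint distribution with these marginals; it minimizes the expected cost. The theorem says that if some instance has optimum $s$ and Basic LP value $c$, then, assuming the Unique Games Conjecture, for every $\epsilon>0$ there is $\lambda>0$ for which it is NP-hard to distinguish optimum at least $(s-\epsilon)\lambda$ from optimum less than $(c+\epsilon)\lambda$.

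\begin{theorem}\label{thm:hard}
Assuming the Unique Games Conjecture, for every fixed $\cL$ and $\epsilon>0$ it is NP-hard to approximate MUHV($\cL$) within $\gamma(\cL)-\epsilon$.
\end{theorem}

\begin{proof}
We may assume $\gamma-\epsilon\ge1$. Take an instance with $\OPT/\LP>\gamma-\epsilon/2$. Write each list as a unary cost with values $0$ and $\infty$, and write each $N[v]$ as an NAE constraint of weight $w(v)$. Let $\Psi$ consist of these cost functions and $\mathrm{NAE}_2$. The distributions $y_u$, $u\in N[v]$, can be coupled so that they all agree with probability $|\min_uy_u|=1-x_v$. So the Basic LP value is at most $\LP$, and it is NP-hard to approximate instances over $\Psi$ within $\gamma-\epsilon$.

Such instances reduce to MUHV($\cL$) by the incidence construction of~\cite{XZGL16}. Each variable becomes a vertex of weight $0$ whose list is the intersection of its unary constraints. This list is in $\cL$ unless the instance is trivially infeasible. Each NAE constraint becomes a vertex with the same weight and the list $C$, adjacent to its variables. That vertex can be made happy exactly when its variables agree, so the optimum is unchanged.
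\end{proof}

\section{The MUHV problem with ranges and taxonomies}\label{sec:ranges}

For ranges, the hull of a dataset $S$ is the interval $[\min S,\max S]$. Cohen \emph{et al.}~\cite{CLNSS23} proved that, for all $\varepsilon,\delta,\beta\in(0,1)$, there is an $(\varepsilon,\delta)$-private algorithm that returns a point of this interval with probability at least $1-\beta$, using
\[
n=O\Bigl(\frac{\log^*k}{\varepsilon}\,\log^2\frac{2\log^*k}{\beta\delta}\Bigr)
\]
samples. Take $\varepsilon=\frac12$, $\beta=\frac1{10}$ and $\delta=1/(a(\log^*k)^2)$. For a large enough constant $a$ we have $\delta\le\frac1{10n}$, so $n$ is an upper bound on $\sigma$. Theorem~\ref{thm:main}(i) now gives the following.

\begin{theorem}\label{thm:rangeup}
For ranges, and hence for every taxonomy, Algorithm $\LR$ has expected cost $O(\log^*k\,(\log\log^*k)^2)\cdot\LP$.
\end{theorem}

We next construct a taxonomy with a nearly matching gap. The argument adapts two devices from privacy lower bounds: the random hidden string of~\cite{BNSV15} and the Ramsey homogenization of~\cite{ALMM19}. Let $\twr_1(x)=x$ and $\twr_{u+1}(x)=2^{\twr_u(x)}$. We use the Erd\H{o}s--Rado theorem~\cite{ER52} in the form given in~\cite{ALMM19}: if $N>u\ge2$, $Q\ge2$ and $D\ge\twr_u(3NQ\log_2Q)$, then for every partition of the $u$-subsets of $[D]=\{1,\ldots,D\}$ into $Q$ classes, some $N$-subset of $[D]$ has all its $u$-subsets in one class.

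Fix $n\ge2$, and put
\[
N=2n^3+1,\qquad Q=(n^2+1)^{n+1},\qquad D=\lceil\twr_{n+1}(3NQ\log_2Q)\rceil.
\]
The colors are the strings in $[D]^D$, and a list is the set of strings with a given prefix. Let $\gamma$ be the gap of this taxonomy. Let $\varphi$ be the random partial coloring from Lemma~\ref{lem:sep}, for the empirical distributions of all datasets of length $n$ and separation $1/n$.

Independently of $\varphi$, choose a uniform string $s\in[D]^D$. For $t\in[D]$, let $a_t$ be the string that begins with $s_1,\ldots,s_{t-1}$, continues with the cyclic successor of $s_t$, and is padded with ones. For an $n$-subset $B\subseteq[D]$, let $y_B$ be uniform on $\{a_t\mid t\in B\}$. If $y_B$ is colored, let $\psi(B)$ be the first position at which $\varphi(y_B)$ differs from $s$, or $D+1$ if there is none. Any event below that mentions $\psi(B)$ includes the condition that it is defined. The random partial function $\psi$ has three properties.
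\begin{enumerate}
\item[(a)] Each $\psi(B)$ is defined with probability at least $1-\gamma/n$.
\item[(b)] If $|B\cap B'|=n-1$ and both values are defined, then $\psi(B)=\psi(B')$. This is because $\rho(y_B,y_{B'})=1/n$.
\item[(c)] $\Pr\bigl[\psi(B)\notin[\min B,\max B+1]\bigr]\le1/D$. Indeed, every color in $\hull{\supp y_B}$ agrees with $s$ before position $\min B$. Also, $y_B$ depends only on the first $\max B$ letters of $s$, so $\varphi(y_B)$ matches the next letter of $s$, if there is one, with probability at most $1/D$.
\end{enumerate}

Classify each $(n+1)$-subset $T=\{t_0<\cdots<t_n\}$ of $[D]$ by the vector
\[
\Bigl(\bigl\lfloor n^2\Pr[\psi(T\setminus\{t_j\})\le t_j]\bigr\rfloor\Bigr)_{j=0}^{n}.
\]
There are at most $Q$ classes, so some set $H=\{h_1<\cdots<h_N\}$ has all its $(n+1)$-subsets in one class. Consequently, if $B\subseteq H$ is an $n$-subset and $t\le t'$ are elements of $H\setminus B$ with no element of $B$ between them, then
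\begin{equation}\label{eq:gap}
\Pr[t<\psi(B)\le t']\le1/n^2.
\end{equation}

For $\ell\in[n^3]$, define the cell $J_\ell=(h_{2\ell-1},h_{2\ell+1}]$. The cells are pairwise disjoint. For each $j\in[n]$, choose $\ell_j$ uniformly from $\{(j-1)n^2+1,\ldots,jn^2\}$, independently of everything else, and let $B=\{h_{2\ell_1},\ldots,h_{2\ell_n}\}$. If $\psi(B)$ is defined, then one of the following happens.
\begin{itemize}
\item The value $\psi(B)$ lies to the left of $J_{\ell_1}$ or to the right of $J_{\ell_n}$. By (c), this has probability at most $1/D$.
\item It lies between two consecutive cells $J_{\ell_j}$ and $J_{\ell_{j+1}}$. By~\eqref{eq:gap}, this has probability at most $1/n^2$ for each $j<n$.
\item It lies in $J_{\ell_j}$ for some $j$. Fix $j$, the function $\psi$, and all the indices other than $\ell_j$. By (b), those of the $n^2$ possible sets $B$ on which $\psi$ is defined share a single value, and this value lies in at most one cell. So this too has probability at most $1/n^2$ for each $j$.
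\end{itemize}
Together with (a), this gives
\[
1-\frac\gamma n\le\frac1D+\frac{n-1}{n^2}+\frac n{n^2}\le\frac3n,\qquad\text{that is,}\qquad\gamma\ge n-3.
\]

The number of colors is $D^D$, and $\log^*(D^D)\le n+\log^*n+O(1)$. Given a large $k$, we can therefore take $n=\log^*k-\log^*\log^*k-O(1)$ with $D^D<k$. Attaching the old root and the unused colors to a new root does not decrease the gap. This proves the following theorem.

\begin{theorem}\label{thm:rangelow}
For every $k$ there is a taxonomy on $k$ colors whose integrality gap is at least $\log^*k-\log^*\log^*k-O(1)$. The same lower bound holds for ranges.
\end{theorem}

By Theorem~\ref{thm:hard}, this is also a bound on the achievable approximation ratio. It has a consequence for \emph{node-weighted multicut}, in which one deletes vertices of least total weight so as to separate the pairs given by a demand graph.

\begin{corollary}\label{cor:multicut}
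Assuming the Unique Games Conjecture, it is NP-hard to approximate MUHV with taxonomies or ranges within $\log^*k-\log^*\log^*k-O(1)$, for every fixed $k$. Under the same assumption, node-weighted multicut has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$, even if the demand graph has no induced matching of two edges.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:hard} and~\ref{thm:rangelow}. For the second, take the incidence graphs from the proof of Theorem~\ref{thm:hard}, with ranges as lists. Make the variable vertices undeletable, and demand that two of them be separated whenever their lists are disjoint. Pairwise intersecting intervals have a common point. Hence a set of constraint vertices is a multicut exactly when all the other constraints can be satisfied together, and the two optima coincide. The demand graph is the complement of an interval graph. Interval graphs have no induced $4$-cycle, so it has no induced matching of two edges.
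\end{proof}

\section{The MUHV problem with attributes}\label{sec:attr}

Now $C=\{0,1\}^d$. A color lies in $\hull S$ exactly when it agrees with $S$ in every coordinate on which $S$ is unanimous.

Changing one entry of $S\in C^n$ moves its mean by at most $\sqrt d/n$ in Euclidean norm. Add independent Gaussian noise of variance $\tau^2=1/(8\ln(20d))$ to each coordinate of the mean, and round to the nearer of $0$ and $1$. Each noise term has absolute value at least $\frac12$ with probability at most $2e^{-1/(8\tau^2)}=\frac1{10d}$, so this map is a selector. By the standard analysis of the Gaussian mechanism~\cite[Theorem A.1]{DR14}, it is $(\frac12,\delta)$-private whenever
\[
\tau>2\sqrt{2\ln(1.25/\delta)}\cdot\sqrt d/n.
\]
With $\delta=\frac1{10n}$, this holds for some $n=O(\sqrt d\log(2d))$. Theorem~\ref{thm:main}(i) gives the following.

\begin{theorem}\label{thm:attrup}
For $d$ binary attributes, Algorithm $\LR$ has expected cost $O(\sqrt d\log(2d))\cdot\LP$.
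\end{theorem}

For the lower bound we use product distributions with the sine-squared parametrization of Raz~\cite{Raz11}, and a counting argument akin to the shifting argument of~\cite{MV15}. Assume $d\ge10$. For $g\in\Gamma=\{0,\ldots,d\}^d$, let $y_g$ be the product distribution on $C$ whose $j$-th bit is $1$ with probability $\sin^2\frac{\pi g_j}{2d}$. The Cauchy--Schwarz inequality gives $\rho(y,y')^2\le1-(\sum_i\sqrt{y^iy'^i})^2$ for any two distributions. So if $\|g-g'\|_\infty\le2$, then
\[
\rho(y_g,y_{g'})^2\le1-\prod_{j=1}^d\cos^2\frac{\pi(g_j-g_j')}{2d}\le\sum_{j=1}^d\sin^2\frac{\pi(g_j-g'_j)}{2d}\le\frac{\pi^2}d.
\]

Put $\eta=\pi/\sqrt d<1$, and consider any $\eta$-separated partial coloring $\varphi$ of $\{y_g\mid g\in\Gamma\}$. For a color $z$, let $K_z=\{g\mid\varphi(y_g)=z\}$. Since $\varphi(y_g)\in\hull{\supp y_g}$, every $g\in K_z$ has $g_j<d$ if $z_j=0$, and $g_j>0$ if $z_j=1$.

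Enlarge $K_z$ one coordinate at a time. At step $j$, take the union of the current set with its translate by one unit in coordinate $j$, upwards if $z_j=0$ and downwards if $z_j=1$. The set stays inside $\Gamma$. On every line in direction $j$ that meets the current set, the set has at most $d$ points and gains at least one. So the final set $K_z^+$ satisfies
\[
|K_z^+|\ge\Bigl(1+\frac1d\Bigr)^d|K_z|\ge2|K_z|.
\]
If $K_z^+$ meets $K_{z'}^+$, then some $g\in K_z$ and $g'\in K_{z'}$ have $\|g-g'\|_\infty\le2$, and separation forces $z=z'$. The enlarged sets are thus disjoint, and $\varphi$ colors at most half of $\Gamma$. By Lemma~\ref{lem:sep} we must have $1-\gamma\eta\le\frac12$. We obtain the following theorem, which is trivial for $d<10$.

\begin{theorem}\label{thm:attrlow}
For $d$ binary attributes, the integrality gap is at least $\sqrt d/(2\pi)$.
\end{theorem}

\begin{corollary}
Assuming the Unique Games Conjecture, for every fixed $k=2^d$ and $\epsilon>0$ it is NP-hard to approximate MUHV with attributes within $\sqrt{\log_2k}/(2\pi)-\epsilon$.
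\end{corollary}

\section{Conclusions}\label{sec:concl}

We studied the MUHV problem when the pre-colors are known only up to a list. One rounding algorithm comes within a constant factor of the integrality gap for every list system. That gap is, up to a logarithmic factor, the sample complexity of privately selecting a color from the hull. The constant ratio available for exact pre-colors becomes $(\log^*k)^{1+o(1)}$ for ranges and the worst taxonomies, and $(\log k)^{1/2+o(1)}$ for attributes.

We have not closed the lower-order gaps between Theorems~\ref{thm:rangeup} and~\ref{thm:rangelow}, or between Theorems~\ref{thm:attrup} and~\ref{thm:attrlow}. In particular, it is open whether the gap for ranges is $\Theta(\log^*k)$. We also do not know whether the logarithm in Theorem~\ref{thm:main}(ii) is needed when the gap is large.

\begin{thebibliography}{99}

\bibitem{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris and S.~Moran.
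Private PAC learning implies finite Littlestone dimension.
In \emph{STOC}, 2019.

\bibitem{AMSY23}
N.~Alon, S.~Moran, H.~Schefler and A.~Yehudayoff.
A unified characterization of private learnability via graph theory.
arXiv:2304.03996, 2023.

\bibitem{BGH23}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar and J.~Sorrell.
Stability is stable: connections between replicability, privacy, and adaptive generalization.
In \emph{STOC}, 2023.

\bibitem{BNSV15}
M.~Bun, K.~Nissim, U.~Stemmer and S.~Vadhan.
Differentially private release and learning of threshold functions.
In \emph{FOCS}, 2015. arXiv:1504.07553.

\bibitem{BUV14}
M.~Bun, J.~Ullman and S.~Vadhan.
Fingerprinting codes and the price of approximate differential privacy.
In \emph{STOC}, 2014.

\bibitem{CE11}
C.~Chekuri and A.~Ene.
Submodular cost allocation problem and applications.
In \emph{ICALP}, 2011. arXiv:1105.2040.

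\bibitem{CM17}
C.~Chekuri and V.~Madan.
Approximating multicut and the demand graph.
In \emph{SODA}, 2017. arXiv:1607.07200.

\bibitem{CLNSS23}
E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os and U.~Stemmer.
\~Optimal differentially private learning of thresholds and quasi-concave optimization.
In \emph{STOC}, 2023. arXiv:2211.06387.

\bibitem{DL09}
C.~Dwork and J.~Lei.
Differential privacy and robust statistics.
In \emph{STOC}, 2009.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem{DR14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9:211--407, 2014.

\bibitem{EV14}
A.~Ene and J.~Vondr\'ak.
Hardness of submodular cost allocation: lattice matching and a simplex coloring conjecture.
In \emph{APPROX}, 2014.

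\bibitem{EVW13}
A.~Ene, J.~Vondr\'ak and Y.~Wu.
Local distribution and the symmetry gap: approximability of multiway partitioning problems.
In \emph{SODA}, 2013. arXiv:1503.03905.

\bibitem{ER52}
P.~Erd\H{o}s and R.~Rado.
Combinatorial theorems on classifications of subsets of a given set.
\emph{Proceedings of the London Mathematical Society} (3), 2:417--439, 1952.

\bibitem{KLMNS20}
H.~Kaplan, K.~Ligett, Y.~Mansour, M.~Naor and U.~Stemmer.
Privately learning thresholds: closing the exponential gap.
In \emph{COLT}, 2020.

\bibitem{KT02}
J.~Kleinberg and \'E.~Tardos.
Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields.
\emph{Journal of the ACM}, 49:616--639, 2002.

\bibitem{LN03}
J.~R.~Lee and A.~Naor.
Metric decomposition, smooth measures, and clustering.
Manuscript, 2003.

\bibitem{MV15}
M.~Mirzakhani and J.~Vondr\'ak.
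Sperner's colorings, hypergraph labeling problems and fair division.
In \emph{SODA}, 2015. See also arXiv:1611.08339.

\bibitem{OAI26}
OpenAI.
The Unique Games Theorem.
Preprint, github.com/openai/math, 2026.

\bibitem{Raz11}
R.~Raz.
A counterexample to strong parallel repetition.
\emph{SIAM Journal on Computing}, 40:771--777, 2011.

\bibitem{XZGL16}
Y.~Xu, P.~Zhang, R.~Goebel and G.~Lin.
Approximation algorithms for the vertex happiness.
arXiv:1606.03185, 2016.

\bibitem{ZL15}
P.~Zhang and A.~Li.
Algorithmic aspects of homophyly of networks.
\emph{Theoretical Computer Science}, 593:117--131, 2015.

\end{thebibliography}

\end{document}
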